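# The Optimal Error of Redundant Distributed Learning in the Presence of Byzantine Workers, Attained by 1-Bit Gradient Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study distributed learning (DL) with $n$ workers, of which an omniscient adversary corrupts $f$ and silences another $s$. If every data subset is stored at $d>s+2f$ workers, the gradient can be recovered exactly. For smaller $d$, the best attainable error has remained unknown. We determine it. Let $\eta=\binom{s+2f}{d}/\binom nd$, and let $G^2$ bound the heterogeneity of the gradients. No method can guarantee a gradient norm below $G\sqrt{\eta/(1-\eta)}$, even with unlimited interaction and communication. For $\eta<1/3$ and a sufficiently fine partition of the data, we approach this value, including its constant, on smooth non-convex losses. The method is memoryless and non-interactive. Each worker uploads one bit per model coordinate, plus an overhead that does not grow with the dimension. At this communication cost, earlier worst-case guarantees decrease only polynomially in $d$, whereas $\eta\le((s+2f)/n)^d$.

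## I. INTRODUCTION

In DL, a server trains a model using gradients computed by many workers. Some workers, called stragglers, fail to answer. Others, called Byzantine workers, answer arbitrarily. If each data subset is stored only once, Byzantine workers cause a squared error of order $(f/n)G^2$ that no amount of training removes [2], [3]. Gradient coding (GC) counters both kinds of failure by storing each subset at $d$ workers.

Methods based on GC are either exact or approximate. In [4], the gradient is recovered exactly with $d=s+1$ when there are only stragglers. In [5], Byzantine workers are corrected with $d=2f+1$, and in [6] both are handled with $d>s+2f$. In [7], [8], less redundancy suffices, provided that the server interacts with the workers and computes some gradients itself. All these methods need $d$ proportional to $n$ when a constant fraction of the workers fails.

Approximate GC keeps $d$ small. For a fraction $p$ of adversarial stragglers, the expander codes of [9] and the block designs of [10] have squared error of order $p/d$. Recent constructions in this line include [11], [12]. For random stragglers, the error can be as small as $p^d$. In [13], codes that are good in both models are sought, and in [14] the errors $p^{d-o(d)}$ and $\Theta(p/d)$ are obtained together. Finding lower bounds and optimal codes is raised as an open question in [15].

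For Byzantine workers, the guarantees of [16] require the corrupted set to be random. In [17], cyclic GC is combined with robust aggregation and compression, and the error bound decreases polynomially in $d$. The closest work to ours is Aspis [18]. It assigns one subset to every group of $d$ workers, compares their answers in a graph, and bounds the number of corrupted subsets by $\frac12\binom{2f}{d}$. The count that appears in $\eta$ is thus already present there. However, each worker in Aspis uploads $\binom{n-1}{d-1}$ full gradients, convergence is analyzed for i.i.d. data, and the bound concerns that particular method. To our knowledge, two questions have remained open. What is the smallest error attainable with redundancy $d$? Can it be attained with messages of ordinary length?

We answer both using the idea of Li and Skoglund [1]. For random stragglers, they combine a balanced redundant data distribution with an unbiased quantizer that sends sign bits and a norm. Quantization then contributes only zero-mean noise, which averages out. We apply such a quantizer to each subset separately, at far less than one bit per coordinate, and let all holders of a subset use the same random numbers. Honest replicas then produce identical words, which the server can compare. Our contributions are as follows:

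1) We prove a lower bound for all methods and all data distributions with average redundancy $d$.

2) We propose 1-bit robust gradient coding (1-bit RGC). Its worst-case squared error in a single iteration approaches the optimal value $\eta$ as $n$ grows. For $f=0$, this improves the error under adversarial stragglers from order $p/d$ to $p^d$.

3) We show that 1-bit RGC attains the optimal error floor on smooth losses for every $n$, provided $\eta<1/3$.

Our method differs from the codes in [9]–[14] in two respects. It uses fresh public randomness in every iteration, and it divides the data into more subsets than there are workers. The latter is necessary, as shown in Section IV.C. Several of its components are known: signs of Gaussian projections [19], stochastic rounding [20], clipping [21], and the removal of disagreeing pairs [22].

Section II states the model and Section III describes the method. Section IV contains the analysis, Section V evaluates the bounds, and Section VI concludes.

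## II. PROBLEM MODEL

The training data consist of $m$ subsets with differentiable losses $L_i:\mathbb R^w\to\mathbb R$. The goal is to minimize
$$L(\boldsymbol\beta)=\frac1m\sum_{i=1}^mL_i(\boldsymbol\beta).$$
The server accesses the data only through the workers. Put $u=s+2f$ and assume $1\le u<n$.

1) In the **data distribution stage**, subset $i$ is given to a set $\mathcal H_i\subseteq[n]$ of workers. The average redundancy $\frac1m\sum_i|\mathcal H_i|$ is at most an integer $d$. As is usual in GC, guarantees must hold for the worst losses given this distribution.

2) In the **learning stage**, iteration $t$ begins with the broadcast of $\boldsymbol\beta_t$, after which public random numbers are drawn. The adversary sees the losses, the distribution, all random numbers drawn so far and all honest messages. It then selects at most $s$ stragglers, at most $f$ Byzantine workers, and the Byzantine messages. These choices may change in every iteration. Honest workers compute gradients exactly.

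We use two criteria. In a *single iteration*, the gradients $\mathbf g_i=\nabla L_i(\boldsymbol\beta_t)$ satisfy
$$\frac1m\sum_i\|\mathbf g_i\|^2\le M^2,\tag{1}$$
and the server estimates their mean $\bar{\mathbf g}$ by $\hat{\mathbf g}$. For a linear code with output $\frac1m\sum_ia_i\mathbf g_i$, the worst value of $\|\hat{\mathbf g}-\bar{\mathbf g}\|^2/M^2$ is $\|\mathbf a-\mathbf 1\|^2/m$. This is the normalized decoding error of approximate GC.

For *learning*, we make the standard assumption [2], [3], [17] that
$$\frac1m\sum_i\|\nabla L_i(\boldsymbol\beta)-\nabla L(\boldsymbol\beta)\|^2\le G^2,\quad\forall\boldsymbol\beta,\tag{2}$$
and we measure $\mathbb E\|\nabla L\|$ at the output. The bounds $M,G>0$ are known. Merging subsets into groups of equal size preserves (1) and (2).

For $U\subseteq[n]$, let $N(U)$ be the number of indices $i$ with $\mathcal H_i\subseteq U$. Call a pair of disjoint sets $X,Y\subseteq[n]$ *feasible* if $|X|+2|Y|\le u$. Define
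$$\underline\eta=\max_{|U|\le u}\frac{N(U)}m,\qquad\overline\eta=\max_{(X,Y)\text{ feasible}}\frac{2N(X\cup Y)-N(X)}m,\qquad\eta=\frac{\binom ud}{\binom nd}.\tag{3}$$
Every distribution satisfies $\underline\eta\le\overline\eta\le2\underline\eta$.

## III. THE PROPOSED METHOD

In the **data distribution stage**, put $q=\lfloor n/d\rfloor$ and $m=\ell q$. Draw $\ell$ independent uniform permutations of the workers, and cut the first $qd$ positions of each into $q$ groups of size $d$. These groups are the sets $\mathcal H_i$. Each worker holds at most $\ell$ subsets.

The **learning stage** can be run on any distribution. Its parameters are an integer $1\le k\le w$, a clipping level $\tau>0$, and a number $\alpha>0$ satisfying
$$\alpha\ge\overline\eta+4\sqrt{\overline\eta\,n/(mk)}.\tag{4}$$
Let $Q=\lceil\alpha^{-1/2}\rceil$, $\zeta=\lceil\log_2(Q+1)\rceil$ and $\kappa=\sqrt{\pi/2}$.

*Encoding.* For each subset $i$, the public randomness supplies a standard Gaussian matrix $\boldsymbol\Gamma_i\in\mathbb R^{k\times w}$ and a uniform $\xi_i\in[0,1)$. All of these are independent. With $r_i=\min(\|\mathbf g_i\|,\tau)$, each honest holder of subset $i$ sends the word
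$$\rho_i=\frac\tau Q\left\lfloor\frac{Qr_i}\tau+\xi_i\right\rfloor,\qquad\mathbf h_i=\operatorname{sign}(\boldsymbol\Gamma_i\mathbf g_i)\in\{\pm1\}^k,\tag{5}$$
where $\operatorname{sign}(0)=1$. A word takes $k+\zeta$ bits, and every valid word has $0\le\rho_i\le\tau$.

*Filtering.* A worker that sends a malformed message is treated as silent. Two responding workers *conflict* if they send different words for a subset they both hold. The server greedily finds a maximal matching of conflicting pairs. Let $X$ consist of the silent workers and the matched workers.

*Decoding.* If $\mathcal H_i\subseteq X$, the server sets $\tilde{\mathbf v}_i=\mathbf 0$. Otherwise, by maximality, all workers in $\mathcal H_i\setminus X$ have sent the same word $(\tilde\rho_i,\tilde{\mathbf h}_i)$, and the server sets $\tilde{\mathbf v}_i=(\kappa\tilde\rho_i/k)\boldsymbol\Gamma_i^\top\tilde{\mathbf h}_i$. The update is
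$$\hat{\mathbf g}=\frac1m\sum_i\tilde{\mathbf v}_i,\qquad\boldsymbol\beta_{t+1}=\boldsymbol\beta_t-\gamma\hat{\mathbf g}.\tag{6}$$

Each worker uploads at most $\ell(k+\zeta)$ bits. For $k=\lceil w/\ell\rceil$, this is at most $w+\ell(1+\zeta)$.

## IV. THEORETICAL ANALYSIS

Write $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$ and
$$\nu=\frac{w+n}{mk}.$$
Sections IV.A–C apply to arbitrary data distributions. Section IV.D specializes to the one in Section III.

### A. Error in a single iteration

Let $\mathbf c_i$ be the projection of $\mathbf g_i$ onto the ball of radius $\tau$ about the origin. Let $\mathbf v_i=(\kappa\rho_i/k)\boldsymbol\Gamma_i^\top\mathbf h_i$ be the vector decoded from the true word. Then $\hat{\mathbf g}=\bar{\mathbf c}+\mathbf z+\mathbf b$, where
$$\bar{\mathbf c}=\frac1m\sum_i\mathbf c_i,\qquad\mathbf z=\frac1m\sum_i(\mathbf v_i-\mathbf c_i),\qquad\mathbf b=\frac1m\sum_i(\tilde{\mathbf v}_i-\mathbf v_i).\tag{7}$$
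Only $\mathbf b$ depends on the adversary. Three lemmas control these terms.

*Lemma 1:* We have $\mathbb E\mathbf z=\mathbf 0$ and
$$\|\bar{\mathbf c}-\bar{\mathbf g}\|\le\frac1{4\tau m}\sum_i\|\mathbf g_i\|^2,\qquad\mathbb E\|\mathbf z\|^2\le\nu\Big(\frac2m\sum_ir_i^2+\alpha\tau^2\Big).\tag{8}$$

*Proof:* The first inequality follows from $(x-\tau)_+\le x^2/(4\tau)$.

If $\mathbf g_i=\mathbf 0$, then $\mathbf v_i=\mathbf c_i=\mathbf 0$. Otherwise, by rotation invariance, $(\kappa/k)\boldsymbol\Gamma_i^\top\mathbf h_i$ has mean $\mathbf g_i/\|\mathbf g_i\|$ and total variance $(\kappa^2w-1)/k$. It is independent of $\rho_i$, which has mean $r_i$ and variance at most $\tau^2/(4Q^2)\le\alpha\tau^2/4$. Hence $\mathbb E\mathbf v_i=\mathbf c_i$. Since $k\le w$,
$$\mathbb E\|\mathbf v_i-\mathbf c_i\|^2\le\frac{\kappa^2w}k\Big(r_i^2+\frac{\alpha\tau^2}4\Big)+\frac{\alpha\tau^2}4\le\frac wk(2r_i^2+\alpha\tau^2).$$
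The $\mathbf v_i$ are independent, which gives (8). ∎

For a feasible pair $(X,Y)$, define weights by
$$\omega_i=\begin{cases}1,&\mathcal H_i\subseteq X,\\2,&\mathcal H_i\subseteq X\cup Y\text{ and }\mathcal H_i\not\subseteq X,\\0,&\text{otherwise}.\end{cases}$$
Then $\sum_i\omega_i=2N(X\cup Y)-N(X)\le\overline\eta m$. Let $\Omega$ be the set of these weight vectors. It is deterministic and has at most $3^n$ elements. For a unit vector $\mathbf e$, put
$$Z_\omega(\mathbf e)=\frac\kappa{mk}\sum_i\omega_i\|\boldsymbol\Gamma_i\mathbf e\|_1 .$$

*Lemma 2:* For every action of the adversary, there is an $\omega\in\Omega$ such that $|\langle\mathbf e,\mathbf b\rangle|\le\tau Z_\omega(\mathbf e)$ for all unit vectors $\mathbf e$.

*Proof:* Let $Y$ be the set of Byzantine workers outside $X$. Suppose that $f_1$ Byzantine workers are silent and that the matching has $j$ pairs. Honest workers never conflict, so each pair contains a Byzantine worker. Thus
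$$|X|\le s+f_1+2j,\qquad|Y|\le f-f_1-j,$$
and $(X,Y)$ is feasible. Let $\omega$ be its weight vector.

If $\omega_i=0$, an honest worker outside $X$ holds subset $i$, so $\tilde{\mathbf v}_i=\mathbf v_i$. If $\omega_i=1$, then $\tilde{\mathbf v}_i=\mathbf 0$. Finally, any vector decoded from a valid word for subset $i$ has inner product with $\mathbf e$ at most $(\kappa\tau/k)\|\boldsymbol\Gamma_i\mathbf e\|_1$ in absolute value. In all three cases,
$$|\langle\mathbf e,\tilde{\mathbf v}_i-\mathbf v_i\rangle|\le\omega_i(\kappa\tau/k)\|\boldsymbol\Gamma_i\mathbf e\|_1.$$
Averaging over $i$ proves the claim. ∎

*Lemma 3:* For every adversary and every fixed unit vector $\mathbf e$,
$$\mathbb E|\langle\mathbf e,\mathbf b\rangle|\le\tau\alpha,\qquad\|\mathbf b\|_{L^2}\le\tau\big(\alpha+4\sqrt{\alpha\nu}\big).\tag{9}$$

*Proof:* See Appendix A. ∎

The first bound in (9) does not involve $w$. The adversary chooses the signs it reports, but it cannot choose the directions that they multiply. As a result, compression does not increase its influence along a fixed direction beyond the slack in (4).

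*Theorem 1 (Single-Iteration Error of 1-Bit RGC):* Under (1) and (4), with $\tau=M/(2\sqrt\alpha)$, for every adversary,
$$\|\hat{\mathbf g}-\bar{\mathbf g}\|_{L^2}\le M\big(\sqrt\alpha+4\sqrt\nu\big).\tag{10}$$

*Proof:* By Lemmas 1 and 3,
$$\|\bar{\mathbf c}-\bar{\mathbf g}\|\le\tfrac12M\sqrt\alpha,\qquad\|\mathbf z\|_{L^2}\le\tfrac32M\sqrt\nu,\qquad\|\mathbf b\|_{L^2}\le\tfrac12M\sqrt\alpha+2M\sqrt\nu.$$
Apply the triangle inequality to (7). ∎

### B. Non-convex loss functions

*Definition 1 (Smoothness):* The loss $L$ is $S$-smooth if $\nabla L$ is $S$-Lipschitz.

Let $\Delta=L(\boldsymbol\beta_0)-\inf L<\infty$, and put
$$\Phi(x)=G\sqrt{\frac x{1-x}},\qquad\Lambda=1+\frac\nu\alpha.$$

*Theorem 2 (Convergence of 1-Bit RGC):* Suppose that $L$ is $S$-smooth, (2) and (4) hold, and $\alpha\le1/3$. For $0<\varepsilon\le1/3$, set
$$\tau=\frac G{2\sqrt{\alpha(1-\alpha)}},\qquad\gamma=\frac\varepsilon{40S\Lambda}.$$
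Then, for every adversary and every $T\ge1$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L(\boldsymbol\beta_t)\|\le(1+\varepsilon)\Phi(\alpha)+\frac{60S\Lambda\Delta}{\varepsilon T\,\Phi(\alpha)}.\tag{11}$$

*Proof:* See Appendix B. ∎

The left side of (11) is the expected gradient norm at a uniformly chosen iterate, which we take as the output. The quantity $\nu$ affects the number of iterations but not the floor.

### C. Lower bound

The next proof uses the familiar indistinguishability argument [2], [5], [7].

*Theorem 3 (Lower Bound for All Methods):* Every distribution with average redundancy at most $d$ satisfies $\underline\eta\ge\eta$. Moreover, the following hold for every method, including randomized and interactive methods with unlimited communication.

1) For some gradients satisfying (1) and some adversary, $\mathbb E\|\hat{\mathbf g}-\bar{\mathbf g}\|\ge M\sqrt{\underline\eta}$.

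2) For some $S$-smooth quadratic losses satisfying (2) and some adversary, the output $\hat{\boldsymbol\beta}$ has $\mathbb E\|\nabla L(\hat{\boldsymbol\beta})\|\ge\Phi(\underline\eta)$. If $\underline\eta=1$, the error is unbounded.

*Proof:* A uniform set of $u$ workers contains $\mathcal H_i$ with probability $p_{|\mathcal H_i|}$, where $p_j=\binom uj/\binom nj$. The differences
$$p_j-p_{j+1}=p_j\frac{n-u}{n-j}$$
are nonnegative and vanish for $j>u$. For $j\le\min(u,n-2)$, the ratio of consecutive differences is $(u-j)/(n-j-1)\le1$. Hence $p_j$ is nonincreasing and convex in $j$. Jensen's inequality gives $\underline\eta\ge\frac1m\sum_ip_{|\mathcal H_i|}\ge p_d=\eta$.

Now assume $\underline\eta>0$, since otherwise 1) and 2) are trivial. Take $U$ attaining $\underline\eta$, and let $I=\{i:\mathcal H_i\subseteq U\}$. Partition $U$ into sets $U_0,U_+,U_-$ with $|U_0|\le s$ and $|U_\pm|\le f$. For a unit vector $\mathbf e$ and $a>0$, define two instances by
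$$L_i^\pm(\boldsymbol\beta)=\frac S2\|\boldsymbol\beta\|^2\pm a\,\mathbf 1\{i\in I\}\langle\mathbf e,\boldsymbol\beta\rangle .$$

In both instances, the workers in $U_0$ always straggle. In instance $+$, the workers in $U_-$ are Byzantine and run the protocol on the losses $L_i^-$. In instance $-$, the workers in $U_+$ are Byzantine and run it on the losses $L_i^+$. Workers outside $U$ hold no subset in $I$. Every responding worker therefore runs the same program on the same input in both instances, and the output has the same law.

At every point, $\|\nabla L^+-\nabla L^-\|=2a\underline\eta$. By the triangle inequality, the expected error is at least $a\underline\eta$ in one of the instances. For 1), use the gradients at $\boldsymbol\beta=\mathbf 0$ and take $a=M/\sqrt{\underline\eta}$. For 2), the left side of (2) equals $a^2\underline\eta(1-\underline\eta)$. Take $a=G/\sqrt{\underline\eta(1-\underline\eta)}$, or let $a\to\infty$ if $\underline\eta=1$. ∎

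The $\lfloor u/d\rfloor$ least replicated subsets have at most $u$ holders in total. Therefore $\underline\eta\ge\min(1,\lfloor u/d\rfloor/m)$ as well. With $m=n$ subsets, no method can beat the order $u/(nd)$ when $d\le u$. An exponentially small error requires a finer partition.

### D. Optimal data distribution

*Lemma 4:* With probability at least $1-2^{n+1}e^{-2n}$, the distribution in Section III satisfies (4) for every $k\ge1$ and every
$$\alpha\ge\big(\sqrt\eta+5\sqrt{n/m}\big)^2 .$$

*Proof:* See Appendix C. ∎

*Theorem 4 (Optimality of 1-Bit RGC):* Let $1\le d\le u$ and $0<\varepsilon\le1/3$. Set
$$\ell=\Big\lceil\frac{25n}{\varepsilon^2\eta q}\Big\rceil\le\Big\lceil\frac{50d}{\varepsilon^2\eta}\Big\rceil,\qquad m=\ell q,\qquad k=\Big\lceil\frac w\ell\Big\rceil,\qquad\alpha=(1+\varepsilon)^2\eta,$$
and fix a distribution in the event of Lemma 4. Then each worker uploads at most
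$$w+O\big(d\varepsilon^{-2}\eta^{-1}\log(2/\eta)\big)$$
bits per iteration, and the following hold.

1) In the setting of Theorem 1,
$$\|\hat{\mathbf g}-\bar{\mathbf g}\|_{L^2}\le M\Big((1+2\varepsilon)\sqrt\eta+6\sqrt{d/n}\Big).\tag{12}$$

2) In the setting of Theorem 2, which requires $\alpha\le1/3$, the output satisfies
$$\mathbb E\|\nabla L(\hat{\boldsymbol\beta})\|\le(1+5\varepsilon)\Phi(\eta)\quad\text{whenever}\quad T\ge\frac{120}{\varepsilon^2}\Big(1+\frac d{n\eta}\Big)\frac{S\Delta}{\Phi(\eta)^2}.\tag{13}$$

*Proof:* Since $n/m\le\varepsilon^2\eta/25$, Lemma 4 gives (4). The bit count follows from Section III. Since $mk\ge qw$ and $q\ge n/(2d)$,
$$\nu\le2d/n+\varepsilon^2\eta/25.$$
Substituting this into (10) gives (12). It also gives $\Lambda\le2(1+d/(n\eta))$.

Next, $\alpha-\eta\le2\varepsilon\alpha$ and $\alpha\le1/3$ imply $(1-\eta)/(1-\alpha)\le1+\varepsilon$. Hence $\Phi(\eta)\le\Phi(\alpha)\le(1+\varepsilon)^{3/2}\Phi(\eta)$. For the stated $T$, the right side of (11) is at most
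$$\big((1+\varepsilon)^{5/2}+\varepsilon\big)\Phi(\eta)\le(1+5\varepsilon)\Phi(\eta).\qquad∎$$

Theorems 3 and 4 together show that, for $0<\eta<1/3$, the infimum of the error floor over all partitions, distributions and methods is exactly
$$G\sqrt{\frac\eta{1-\eta}},\qquad\eta=\frac{\binom{s+2f}d}{\binom nd}.$$

For fixed $d$ and $u/n\to\theta\in(0,1)$, they also show that the optimal single-iteration squared error tends to $\theta^dM^2$. This statement needs no restriction on $\eta$.

When $n\ge d/\eta$ and $\varepsilon$ is constant, (13) asks for $O(S\Delta/\Phi(\eta)^2)$ iterations. This is the order that fault-free, uncompressed gradient descent needs in the worst case to reach the same gradient norm.

## V. NUMERICAL RESULTS

The table evaluates the formulas above for $n=1000$, $f=100$, $s=0$ and $\varepsilon=1/3$. These are not simulations. Exact recovery would need $d=201$, and $d=1$ gives an optimal squared floor of $0.25G^2$.

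| $d$ | Optimal squared floor $/G^2$ | Real vectors per worker in [18] | Bits per worker in 1-bit RGC |
|---|---|---|---|
| 2 | $4.1\times10^{-2}$ | $999$ | $w+4.5\times10^4$ |
| 3 | $8.0\times10^{-3}$ | $5.0\times10^5$ | $w+4.3\times10^5$ |
| 4 | $1.6\times10^{-3}$ | $1.7\times10^8$ | $w+3.5\times10^6$ |

The constants in our bounds have not been optimized.

## VI. CONCLUSIONS

We determined the smallest error that redundancy $d$ can guarantee against adversarial stragglers and Byzantine workers. It decays exponentially in $d$ and can be approached with essentially one bit per coordinate, without interaction or memory.

The result has limits. The matching bound for learning is proved for $\eta<1/3$ and a known $G$. We do not know whether the term $d/n$ in (12) is necessary. The lower bound assumes a fixed data distribution, so it does not cover systems in which every worker stores all the data, as in [17]. Finally, the method needs public randomness, identical arithmetic at the honest workers, and $O(w^2+\ell w)$ operations per worker for the Gaussian projections.

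## APPENDIX A

We prove Lemma 3 using two standard results [23].

- *Gaussian concentration.* A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sigma x$ with probability at most $e^{-x^2/2}$.
- *Sudakov–Fernique inequality.* If the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger.

Stack the $\boldsymbol\Gamma_i$ into a matrix $\boldsymbol\Gamma\in\mathbb R^{mk\times w}$. Fix $\omega\in\Omega$ and let
$$\mathcal Y=\{(\omega_i\mathbf y_i)_{i\le m}:\mathbf y_i\in\{\pm1\}^k\}.$$
All vectors in $\mathcal Y$ have the same norm $R$, with $R^2=k\sum_i\omega_i^2\le2mk\overline\eta$. Moreover,
$$Z_\omega(\mathbf e)=\frac\kappa{mk}\max_{\mathbf y\in\mathcal Y}\langle\mathbf y,\boldsymbol\Gamma\mathbf e\rangle .$$
Hence both $Z_\omega(\mathbf e)$ and $Z_\omega^*=\sup_{\|\mathbf e\|=1}Z_\omega(\mathbf e)$ are $\sigma$-Lipschitz functions of $\boldsymbol\Gamma$, where
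$$\sigma=\sqrt{\pi\overline\eta/(mk)}.$$
A standard Gaussian has mean absolute value $1/\kappa$, so
$$\mathbb EZ_\omega(\mathbf e)=\frac1m\sum_i\omega_i\le\overline\eta.\tag{14}$$

To bound $\mathbb EZ^*_\omega$, we use the Chevet–Gordon comparison. Let $\mathbf a\in\mathbb R^{mk}$ and $\mathbf a'\in\mathbb R^w$ be independent standard Gaussian vectors. Between $(\mathbf y,\mathbf e)$ and $(\mathbf y',\mathbf e')$, the increment variance of the process $\langle\mathbf y,\mathbf a\rangle+R\langle\mathbf e,\mathbf a'\rangle$ exceeds that of $\langle\mathbf y,\boldsymbol\Gamma\mathbf e\rangle$ by
$$2\big(R^2-\langle\mathbf y,\mathbf y'\rangle\big)\big(1-\langle\mathbf e,\mathbf e'\rangle\big)\ge0.$$
The Sudakov–Fernique inequality therefore gives
$$\mathbb EZ_\omega^*\le\frac\kappa{mk}\Big(\mathbb E\max_{\mathbf y\in\mathcal Y}\langle\mathbf y,\mathbf a\rangle+R\sqrt w\Big)\le\overline\eta+\sigma\sqrt w.\tag{15}$$

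Now take at most $3^n$ functions of $\boldsymbol\Gamma$ that are $\sigma$-Lipschitz and have means at most $\mu$. Let $W$ be the positive part of their maximum minus $\mu$. A union bound gives $\mathbb P(W^2>\sigma^2x)\le3^ne^{-x/2}$. Integrating and using $n\ge2$,
$$\mathbb EW^2\le\sigma^2(2n\ln3+2)\le4n\sigma^2.$$
Combining this with (14), (15) and (4), we obtain
$$\mathbb E\max_{\omega\in\Omega}Z_\omega(\mathbf e)\le\overline\eta+2\sigma\sqrt n\le\alpha,$$
$$\Big\|\max_{\omega\in\Omega}Z_\omega^*\Big\|_{L^2}\le\overline\eta+\sigma(\sqrt w+2\sqrt n)\le\overline\eta+\sqrt{5\pi\overline\eta\nu}\le\alpha+4\sqrt{\alpha\nu}.$$
Lemma 2 holds for every realization of the randomness and every action of the adversary. Hence (9) follows.

## APPENDIX B

We prove Theorem 2. Condition on the history up to $\boldsymbol\beta_t$, and write
$$\bar{\mathbf g}=\nabla L(\boldsymbol\beta_t)=\tau x\,\mathbf e,\qquad\|\mathbf e\|=1,\quad x\ge0,\qquad y=\min(x,2).$$
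The vector $\mathbf e$ is fixed before the random numbers of iteration $t$ are drawn. The choice of $\tau$ gives $G^2=4\alpha(1-\alpha)\tau^2$ and $\Phi(\alpha)=2\alpha\tau$. By (2),
$$\frac1m\sum_i\|\mathbf g_i\|^2\le\tau^2\big(4\alpha(1-\alpha)+x^2\big).\tag{16}$$

*Expected progress.* Replace every $\mathbf g_i$ by $\mathbf g_i-\tau(x-y)\mathbf e$. The new vectors have mean $\tau y\mathbf e$ and the same variance. Projection onto a ball is a monotone map, so this replacement does not increase $\langle\mathbf e,\mathbf c_i\rangle$. Applying the first bound in (8) to the new vectors gives
$$\langle\mathbf e,\bar{\mathbf c}\rangle\ge\tau\big(y-\alpha(1-\alpha)-y^2/4\big).$$
Together with $\mathbb E\mathbf z=\mathbf 0$ and the first bound in (9), this yields
$$\mathbb E\langle\bar{\mathbf g},\hat{\mathbf g}\rangle\ge\tau^2x\,\psi(y),\qquad\psi(y)=(y-2\alpha)\Big(1-\frac\alpha2-\frac y4\Big).\tag{17}$$

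We claim that
$$x\psi(y)\ge2\alpha(1-\alpha)(x-2\alpha)+\tfrac16(y-2\alpha)^2.\tag{18}$$
For $x\le2$, this follows from $\alpha\le1/3$ and the identity
$$x\psi(x)-2\alpha(1-\alpha)(x-2\alpha)=(x-2\alpha)^2(1-\alpha-x/4).$$
For $x>2$, both sides of (18) are affine in $x$. The left side has slope $\psi(2)=(1-\alpha)^2$, which is at least the slope $2\alpha(1-\alpha)$ of the right side. This proves (18).

*Second moment.* If $x\le1$, then (8) and (16) give $\|\bar{\mathbf c}\|\le\tau(\alpha+5y/4)$. If $x>1$, the same bound holds because $\|\bar{\mathbf c}\|\le\tau$. Also, $r_i\le\tau$ and (16) give $\frac1m\sum_ir_i^2\le\tau^2(4\alpha+y^2)$. By (7)–(9),
$$\begin{aligned}\frac{\|\hat{\mathbf g}\|_{L^2}}\tau&\le\alpha+\frac{5y}4+\sqrt{\nu(9\alpha+2y^2)}+\alpha+4\sqrt{\alpha\nu}\\&\le\Big(\frac54+\sqrt{2\nu}\Big)y+\Big(1+\frac72\sqrt{\frac\nu\alpha}\Big)2\alpha .\end{aligned}$$
By the Cauchy–Schwarz inequality, the squares of the two coefficients sum to at most $(\frac{25}{16}+2)(1+\nu)+(1+\frac{49}4)\Lambda\le17\Lambda$. Applying it once more,
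$$\mathbb E\|\hat{\mathbf g}\|^2\le17\Lambda\tau^2(y^2+4\alpha^2)\le17\Lambda\tau^2\big(2(y-2\alpha)^2+12\alpha^2\big).\tag{19}$$

*Descent.* Let $\delta=17S\gamma\Lambda/2=17\varepsilon/80\le1/12$. Smoothness and (17)–(19) imply
$$\begin{aligned}L(\boldsymbol\beta_t)-\mathbb EL(\boldsymbol\beta_{t+1})&\ge\gamma\,\mathbb E\langle\bar{\mathbf g},\hat{\mathbf g}\rangle-\frac{S\gamma^2}2\mathbb E\|\hat{\mathbf g}\|^2\\&\ge\gamma\tau^2\big[2\alpha(1-\alpha)(x-2\alpha)-12\delta\alpha^2\big]\\&=\gamma\Phi(\alpha)\big[(1-\alpha)\big(\|\nabla L(\boldsymbol\beta_t)\|-\Phi(\alpha)\big)-3\delta\,\Phi(\alpha)\big].\end{aligned}$$
Take full expectations, sum over $t<T$, and use $1-\alpha\ge2/3$. This gives
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L(\boldsymbol\beta_t)\|\le\Big(1+\frac{9\delta}2\Big)\Phi(\alpha)+\frac{3\Delta}{2\gamma T\Phi(\alpha)}.$$
Since $9\delta/2\le\varepsilon$, substituting $\gamma$ proves (11).

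## APPENDIX C

We prove Lemma 4. Let $\phi(j)=\binom jd/\binom nd$. This function is nondecreasing and convex on the nonnegative integers, and $\phi(u)=\eta$.

Fix $U$ with $|U|\le u$. Each $\mathcal H_i$ is a uniform set of $d$ workers, so
$$\mu=\mathbb EN(U)=m\phi(|U|)\le\eta m.$$

A uniform permutation of a fixed vector is negatively associated. This property is preserved by taking nondecreasing functions of disjoint sets of coordinates, and by taking independent unions [24]. Hence the indicators $\mathbf 1\{\mathcal H_i\subseteq U\}$ are negatively associated. Their sum therefore obeys the Chernoff bounds for independent variables [25]. In Bernstein's form,
$$\mathbb P\Big(|N(U)-\mu|>\sqrt{2\mu x}+\tfrac23x\Big)\le2e^{-x}.$$

Take $x=2n$ and a union bound over at most $2^n$ sets. With probability at least $1-2^{n+1}e^{-2n}$, every $U$ with $|U|\le u$ satisfies
$$\Big|\frac{N(U)}m-\phi(|U|)\Big|\le2\sqrt{\frac{\eta n}m}+\frac{4n}{3m}.\tag{20}$$

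For a feasible pair $(X,Y)$, convexity gives
$$2\phi(|X|+|Y|)-\phi(|X|)\le\phi(|X|+2|Y|)\le\eta .$$
Applying (20) to $X$ and to $X\cup Y$, we obtain
$$\overline\eta\le\eta+6\sqrt{\eta n/m}+4n/m\le\big(\sqrt\eta+3\sqrt{n/m}\big)^2.$$
The right side of (4) is at most $(\sqrt{\overline\eta}+2\sqrt{n/m})^2$, and hence at most $(\sqrt\eta+5\sqrt{n/m})^2$. This proves the lemma.
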